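\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\lat}[1]{\mathbf{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fc}{\trianglelefteq}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Drand}{D^{\mathrm{rand}}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\ext}{ext}

\title{\LARGE \bf The Communication Cost of Consensus on Networked Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits agents must exchange to find the limit of gossip on a network sheaf of finite lattices, when the edge lattices are public and all other data are private. The answer is governed by the number of chains in each edge lattice. Let $\Lambda$ be the sum over edges of the logarithm of this number. Every deterministic protocol needs $\Lambda$ bits in the worst case, even on a channel heard by all. Gossip, with a suitable firing order and code, uses at most $(5+\lceil\log\Delta\rceil)\Lambda$ bits, where $\Delta$ is the maximum degree. It is therefore optimal up to a constant factor on networks of bounded degree, whatever the lattices. For randomized protocols, the lower bound holds up to an absolute constant when each edge lattice is distributive or a Cartesian power with exponent at least two, and up to a factor logarithmic in the height in general.
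\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion by a Laplacian is the standard way to bring a network into agreement. For data that are ordered or logical, the role of the graph Laplacian is played by the Tarski Laplacian of a sheaf of lattices \cite{GR}. Riess and Ghrist \cite{RG} showed that its heat flow can be run asynchronously, as a gossip algorithm, and that it halts at a globally compatible state.

Gossip descends through a lattice one step at a time, and it may visit many values that play no part in the answer. Could another protocol reach the same state with far less communication? Agents might bisect the lattice, summarize their constraints, or compare random fingerprints.

We show that, in the worst case over sheaves with given finite edge lattices, little can be gained. The cost of a link is the logarithm of the number of \emph{chains} in its lattice, which can be exponentially larger than the number of bits needed to name an element. For deterministic protocols this determines the cost up to a factor $O(\log 2\Delta)$ on every network of maximum degree $\Delta$, and gossip attains the upper bound (Theorem~\ref{thm:main}). For two agents there is an exact statement: the runs of gossip form a smallest possible system of certificates that only the trivial agreement exists (Proposition~\ref{prop:rank}). The lower bound extends to randomized protocols with a constant loss for distributive lattices and for powers $\lat{Q}^d$ with $d\geq2$, and with a loss logarithmic in the height for all lattices (Theorem~\ref{thm:random}).

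\paragraph*{Related work}
Convergence of the heat flow is treated in \cite{GR,RG,Riess} and, for weighted lattices, in \cite{GLNR}. On one edge the flow is a form of the alternating method \cite{CB}. Hamadi \cite{Hamadi} minimizes the number of messages in distributed arc consistency, a closely related propagation scheme. Our lower bounds count bits and apply to arbitrary protocols, in the usual sense of communication complexity \cite{KN}.

Three two-agent cases are known. For a totally ordered edge lattice the problem is set disjointness \cite{KS,Razborov}. For a constant sheaf with stalk $\lat{R}$ it contains the meet problem studied by Lov\'asz and Saks \cite{LS}, whose cost is $O(\log|\lat{R}|)$. For the powerset of an $h$-element set it contains graph connectivity. Connectivity needs $\Omega(h\log h)$ bits deterministically \cite{HMT}, and Zhang \cite{Zhang} recently proved the same bound nondeterministically, along with $\Omega(h\log\min\{1/\varepsilon,h\})$ for randomized protocols with error $\varepsilon$. Our results cover every finite lattice and every network. For powersets they give $\Omega(h\log h)$ at constant error, but our instances are not graphs, and we prove nothing about connectivity.

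Several ingredients are borrowed. The control structure of our protocol resembles Dijkstra--Scholten termination detection \cite{DS}. For powersets, the pairs in Lemma~\ref{lem:trace} are essentially the double Horn functions of \cite{EIM}. The labeling in Lemma~\ref{lem:embed} is a random code for a write-once memory \cite{RS,FS}. The intervals in Lemma~\ref{lem:distributive} come from the entropy method for sorting \cite{KK,CFJJM}.

\paragraph*{Outline}
After background (\S\ref{sec:bg}) and the communication model (\S\ref{sec:problem}), we give the protocol and the deterministic lower bound (\S\ref{sec:main}). Randomized protocols are treated next (\S\ref{sec:random}). We close with examples, which also mark the limits of the theorems (\S\ref{sec:examples}).

\section{Background}
\label{sec:bg}

\subsection{Lattices}

All lattices are finite, with least element $\bot$ and greatest element $\top$. Logarithms are binary, and $[m]=\{1,\dots,m\}$. A \emph{chain} is a totally ordered subset, and an \emph{antichain} is a set of pairwise incomparable elements. The \emph{height} $h(\lat{R})$ is the largest size of a chain in $\lat{R}\setminus\{\bot\}$.

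\begin{definition}
The \emph{chain number} $\ch(\lat{R})$ is the number of chains in $\lat{R}\setminus\{\bot\}$, the empty chain included.
\end{definition}

Taking subsets of a longest chain gives $\ch(\lat{R})\geq 2^{h(\lat{R})}$. Let $N(y)$ count the strictly decreasing sequences from $y$ to $\bot$. Then $N(\bot)=1$, and when $\top\neq\bot$,
\begin{equation}\label{eq:N}
N(y)=\sum_{z\prec y}N(z)\quad(y\neq\bot),\qquad \ch(\lat{R})=2N(\top).
\end{equation}
The second identity follows from $\ch(\lat{R})=\sum_yN(y)$.

A map $\varphi$ of lattices is \emph{join preserving} if it preserves $\vee$ and $\bot$. It then has a \emph{residual} $\varphi^+$, characterized by
\begin{equation}\label{eq:res}
\varphi(p)\preceq q\iff p\preceq\varphi^+(q).
\end{equation}
A subset $A\subseteq\lat{R}$ is \emph{join-closed} if it contains $\bot$ and is closed under $\vee$. Such a set is a lattice, its inclusion is join preserving, and it has a greatest element below each $y\in\lat{R}$.

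\subsection{Network Sheaves}

Let $G=(V,E)$ be a finite connected simple graph with at least one edge and maximum degree $\Delta$. A \emph{sheaf} $\F$ over $G$ consists of a lattice $\F(i)$ for each node, a lattice $\lat{R}_e$ for each edge, and a join-preserving map $\F_{i\fc e}\colon\F(i)\to\lat{R}_e$ for each end $i$ of $e$. We assume $|\lat{R}_e|\geq2$. An \emph{assignment} $\x\in\prod_i\F(i)$ is a \emph{section} if $\F_{i\fc e}(x_i)=\F_{j\fc e}(x_j)$ for every edge $e=ij$.

The sections form a join-closed set. Hence there is a greatest section $\x^*$ below any initial assignment $\x[0]$. The heat flow of \cite{RG} is composed of the updates
\begin{equation}\label{eq:update}
x_j\leftarrow x_j\wedge\F^+_{j\fc e}\F_{i\fc e}(x_i),\qquad e=ij,
\end{equation}
performed on the edges at each firing node $i$.

\begin{lemma}\label{lem:invariant}
Update \eqref{eq:update} preserves $\x^*\preceq\x\preceq\x[0]$.
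\end{lemma}
\begin{proof}
We have $\F_{j\fc e}(x_j^*)=\F_{i\fc e}(x_i^*)\preceq\F_{i\fc e}(x_i)$. Now apply \eqref{eq:res}.
\end{proof}

So whenever gossip reaches a section, that section is $\x^*$.

\section{Problem Formulation}
\label{sec:problem}

Picture a team of sensors whose links have agreed formats, while each sensor keeps its own model of the world. The team wants to discard as little of its data as is needed for neighbors to agree. Each agent $i$ must therefore output $x_i^*$. We fix the rules as follows.

\begin{assumption}[Public Links]
The graph $G$ and the lattices $\lat{R}_e$ are known to all. The lattice $\F(i)$, the maps $\F_{i\fc e}$, and the element $x_i[0]$ are arbitrary and known only to agent $i$.
\end{assumption}

\begin{assumption}[Shared Channel]
Bits are sent one at a time and heard by everyone. The bits sent so far determine who speaks next and when the protocol stops.
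\end{assumption}

\begin{assumption}[Free Computation]
Each bit an agent sends, and its final output, may be any function of its private data and the bits sent so far.
\end{assumption}

An \emph{instance} is a choice of private data for all agents. The \emph{transcript} is the string of bits sent, and the \emph{cost} of a protocol is the maximum length of a transcript. Let $D$ be the least cost of a deterministic protocol that is correct on all instances. Let $\Drand$ be the least cost when agents share random bits and, on every instance, all outputs must be correct with probability at least $2/3$. Put
\[
\Lambda=\sum_{e\in E}\log\ch(\lat{R}_e),\qquad H=\sum_{e\in E}h(\lat{R}_e),
\]
so that $|E|\leq H\leq\Lambda$.

The shared channel makes lower bounds stronger. Our protocol uses only communication between neighbors, and it pays for addressing and for termination.

\section{An Optimal Gossip Protocol}
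\label{sec:main}

\subsection{Coded gossip}

We run \eqref{eq:update} one edge at a time, in an order set by a token. The two ends of each edge $e$ keep a register $y_e\in\lat{R}_e$, initially $\top$, which holds the last value sent on $e$.

By \eqref{eq:N} and Kraft's inequality, for each $y\neq\bot$ there is a prefix code for $\{z:z\prec y\}$ in which $z$ has length $\lceil\log(N(y)/N(z))\rceil$. Fix such codes for every edge lattice.

\begin{definition}
The procedure $\textsc{Visit}(i)$ repeats the following steps while some edge $e=ij$ has $z:=\F_{i\fc e}(x_i)\prec y_e$.
\begin{enumerate}
\item Agent $i$ sends the bit $1$, the name of $e$ in $\lceil\log\Delta\rceil$ bits, and the codeword of $z$ relative to $y_e$.
\item Both ends set $y_e\leftarrow z$, and $j$ performs \eqref{eq:update}.
\item $\textsc{Visit}(j)$ is run.
\end{enumerate}
When no such edge remains, $i$ sends the bit $0$ and the call ends. \emph{Coded gossip} calls $\textsc{Visit}$ at the successive stops of a fixed walk around a spanning tree, which reaches every node in at most $2|E|$ stops.
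\end{definition}

\begin{lemma}\label{lem:upper}
Coded gossip ends with $\x=\x^*$ after at most $\Lambda+(4+\lceil\log\Delta\rceil)H$ bits.
\end{lemma}
\begin{proof}
Each value sent on $e$ lowers $y_e$. So at most $h(\lat{R}_e)$ values are sent on $e$, and the protocol ends.

After every update, $\F_{i\fc e}(x_i)\preceq y_e$ holds at all incidences. Indeed, the sender has equality on the edge used, the receiver satisfies the inequality there by \eqref{eq:res}, and elsewhere the left side can only decrease. Call an agent \emph{quiet} if equality holds on all its edges. Agent $i$ is quiet whenever a call $\textsc{Visit}(i)$ ends. Its status changes only when it sends or receives a value, and each such event is followed by the end of a call $\textsc{Visit}(i)$. Every agent is visited, so all are quiet at the end. Then $\x$ is a section, and $\x=\x^*$ by Lemma~\ref{lem:invariant}.

The codeword lengths on $e$ telescope to at most
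\[
\log N(\top)+h(\lat{R}_e)=\log\ch(\lat{R}_e)-1+h(\lat{R}_e).
\]
Each of the at most $H$ values also costs one bit $1$, one name, and one bit $0$ for the call it starts. The calls along the walk add at most $2|E|$ bits. The total is at most $\Lambda+(3+\lceil\log\Delta\rceil)H+|E|$.
\end{proof}

\subsection{Chains as certificates}

Let $A,B\subseteq\lat{R}$ be join-closed, with $A\cap B=\{\bot\}$. Put $u_0=\top$. Let $u_t$ be the greatest element below $u_{t-1}$ that lies in $A$ if $t$ is odd, or in $B$ if $t$ is even. These are the values exchanged by two agents who hold $A$ and $B$ and fire alternately. If $t\geq1$ and $u_t\neq\bot$, then $u_{t+1}\prec u_t$, since otherwise $u_t$ would lie in both sets. We call the chain of terms $u_1\succ\dots\succ u_k$ other than $\bot$ the \emph{trace} of $(A,B)$.

Conversely, let $C=\{u_1\succ\dots\succ u_k\}$ be any chain in $\lat{R}\setminus\{\bot\}$. Define the \emph{level} $\ell(y)$ as the number of $t\in[k]$ with $y\preceq u_t$, and put
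\begin{align*}
A_C&=\{\bot\}\cup\{y:\ell(y)\text{ is odd}\},\\
B_C&=\{\bot\}\cup\{y:\ell(y)\text{ is even}\}.
\end{align*}
Both sets are join-closed, because $\ell(y\vee y')=\min\{\ell(y),\ell(y')\}$. Their union is $\lat{R}$ and their intersection is $\{\bot\}$.

\begin{lemma}\label{lem:trace}
Let $C$ be a chain as above.
\begin{enumerate}
\item Join-closed sets $A,B$ have intersection $\{\bot\}$ and trace $C$ if and only if
\[
\{u_1,u_3,\dots\}\subseteq A\subseteq A_C,\quad \{u_2,u_4,\dots\}\subseteq B\subseteq B_C.
\]
\item If $C'\neq C$, then $A_C\cap B_{C'}$ or $A_{C'}\cap B_C$ contains an element other than $\bot$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u_0=\top$ and $u_{k+1}=\bot$. Suppose the trace is $C$. If $y\in A\setminus\{\bot\}$ had even level $t$, then $y\preceq u_t$, and so $y\preceq u_{t+1}$ by the definition of $u_{t+1}$. This contradicts $\ell(y)=t$ if $t<k$, and $y\neq\bot$ if $t=k$. Hence $A\subseteq A_C$, and likewise $B\subseteq B_C$. The other two inclusions hold by definition.

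Now assume the inclusions, which give $A\cap B=\{\bot\}$. For even $t\leq k$, an element of $A\setminus\{\bot\}$ below $u_t$ has odd level at least $t$, hence level at least $t+1$. So $u_{t+1}$ is the greatest element of $A$ below $u_t$. The same holds for $B$ and odd $t$. Thus the trace is $C$.

Since $\ell(u_t)=t$, the first part shows that $(A_C,B_C)$ has trace $C$. As $A_C$ determines $B_C$, distinct chains have $A_C\neq A_{C'}$. An element in exactly one of these two sets proves the second part.
\end{proof}

\begin{proposition}\label{prop:rank}
Let $M$ be the $0$--$1$ matrix, indexed by join-closed subsets of $\lat{R}$, with $M(A,B)=1$ exactly when $A\cap B=\{\bot\}$. Over every field, $M$ has rank $\ch(\lat{R})$. The traces partition its ones into $\ch(\lat{R})$ all-one submatrices, and no smaller number of all-one submatrices covers them.
\end{proposition}
\begin{proof}
The first part of Lemma~\ref{lem:trace} gives the partition, which bounds the rank from above. By the second part, no all-one submatrix contains two of the pairs $(A_C,B_C)$. Finally, $M(A_C,B_{C'})=1$ if and only if $A_C\subseteq A_{C'}$. Ordering the chains by $|A_C|$ therefore gives a triangular submatrix with unit diagonal.
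\end{proof}

To pass to networks, choose a join-closed set $A_{i,e}\subseteq\lat{R}_e$ for every incidence. The associated \emph{product instance} has $\F(i)=\prod_{e\ni i}A_{i,e}$, with the projections as maps and $x_i[0]=\top$. A section picks one element of $A_{i,e}\cap A_{j,e}$ for each edge $e=ij$. Hence
\begin{equation}\label{eq:product}
\x^*=\bot\iff A_{i,e}\cap A_{j,e}=\{\bot\}\text{ for all }e=ij.
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
For every network and all finite edge lattices,
\[
\Lambda\;\leq\;D\;\leq\;\Lambda+(4+\lceil\log\Delta\rceil)H\;\leq\;(5+\lceil\log\Delta\rceil)\Lambda,
\]
and coded gossip meets the upper bound. The lower bound holds even if each agent need only decide whether $x_i^*=\bot$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, orient the edges. On each edge $e$ choose a chain $C$ in $\lat{R}_e\setminus\{\bot\}$, and give $A_C$ to the tail and $B_C$ to the head. This defines $2^\Lambda$ product instances, all with $\x^*=\bot$.

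Suppose two of them have the same transcript. Their chains differ on some edge $e=ij$. By Lemma~\ref{lem:trace}, we may name the instances so that $A_{i,e}$ in the first and $A_{j,e}$ in the second share an element other than $\bot$. Give agent $j$ its data from the second instance, and give all other agents their data from the first. By induction on the bits sent, this mixed instance has the same transcript, so every agent reports $x^*=\bot$ for itself. This contradicts \eqref{eq:product}.

There are thus at least $2^\Lambda$ transcripts. None is a prefix of another, so one has length at least $\Lambda$.
\end{proof}

\section{Randomization}
\label{sec:random}

The last argument does not extend to randomized protocols. In its instances both ends of an edge know the same chain, and fingerprints would confirm this cheaply. We need instances in which one end cannot predict the values of the other.

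We use the following theorem \cite{KS,Razborov}. If two players hold sets $\alpha,\beta\subseteq[m]$ and share random bits, then deciding whether $\alpha\cap\beta=\emptyset$ with error at most $1/3$ takes at least $\kappa m$ bits, where $\kappa>0$ is an absolute constant.

\subsection{Clocks}

One would like to let an agent hold an arbitrary subset of the lattice. The obstacle is that its data must be closed under joins. A fixed chain, which we call a clock, keeps these joins out of the way.

\begin{definition}
A \emph{clocked family} of length $k$ in $\lat{R}$ consists of
\begin{enumerate}
\item a chain $w_1\succ\dots\succ w_{k+1}$;
\item antichains $J_t\subseteq\{y:y\preceq w_t,\ y\not\preceq w_{t+1}\}$ for $t\in[k]$;
\item a nonempty set $\mathcal{T}$ of sequences $y_1\succ\dots\succ y_k$ with $y_t\in J_t$, called \emph{threads}.
\end{enumerate}
The \emph{capacity} $\capa(\lat{R})$ is the maximum of $\max\{k,\frac12\log|\mathcal{T}|\}$ over all clocked families.
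\end{definition}

The sets $J_t$ are disjoint and omit $\bot$. A longest chain, with $J_t=\{w_t\}$, shows that
\begin{equation}\label{eq:height}
\capa(\lat{R})\geq h(\lat{R}).
\end{equation}

\begin{lemma}\label{lem:irredundant}
No element of $J=\bigcup_tJ_t$ is a join of other elements of $J$.
\end{lemma}
\begin{proof}
Let $y\in J_t$ and $y'\in J_s$ with $y'\prec y$. If $s<t$, then $y'\preceq w_t\preceq w_{s+1}$, which is excluded. Also $s\neq t$, since $J_t$ is an antichain. So $s>t$ and $y'\preceq w_{t+1}$. Any join of such elements lies below $w_{t+1}$, and $y$ does not.
\end{proof}

The next lemma is a standard dyadic pigeonhole argument.

\begin{lemma}\label{lem:regular}
Let $\mathcal{T}$ be a nonempty finite set of sequences of length $k$. There are a nonempty $\mathcal{T}'\subseteq\mathcal{T}$ and positive integers $b_1,\dots,b_k$ with $\sum_tb_t\geq\frac12\log|\mathcal{T}|$ such that, within $\mathcal{T}'$, every prefix of length $t-1$ has exactly $2^{b_t-1}$ possible next terms.
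\end{lemma}
\begin{proof}
We induct on $k$, the case $k=0$ being trivial. Say that a prefix of length $k-1$ has type $b\geq1$ if its number of next terms lies in $[2^{b-1},2^b)$. As $\sum_b2^{-b}=1$, some type $b$ accounts for at least $2^{-b}|\mathcal{T}|$ sequences. There are then at least $4^{-b}|\mathcal{T}|$ prefixes of that type. Apply the induction hypothesis to them, keep $2^{b-1}$ next terms for each surviving prefix, and set $b_k=b$.
\end{proof}

\begin{lemma}\label{lem:embed}
For some integer $m\geq\capa(\lat{R})$, two players with shared random bits can convert $\alpha,\beta\subseteq[m]$ into join-closed sets $A,B\subseteq\lat{R}$, without communicating, so that:
\begin{enumerate}
\item if $\alpha\cap\beta=\emptyset$, then always $A\cap B=\{\bot\}$;
\item otherwise $A\cap B\neq\{\bot\}$ with probability above $1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:regular} to the threads of a family attaining the capacity. Then $m=\sum_tb_t$ is at least $\capa(\lat{R})$. Split $[m]$ into blocks $U_t$ of sizes $b_t$. Label each $y\in J_t$ with an independent, uniformly random set $\lambda(y)\subseteq U_t$.

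The first player lets $A$ consist of all joins of elements $y\in J$ with $\lambda(y)\cap\alpha\neq\emptyset$, including the empty join $\bot$. By Lemma~\ref{lem:irredundant}, an element $y\in J$ lies in $A$ exactly when $\lambda(y)\cap\alpha\neq\emptyset$.

The second player builds a thread of $\mathcal{T}'$ term by term. At step $t$, if some possible next term has label $\beta\cap U_t$, he takes the first such term and \emph{marks} it. Otherwise he takes the first possible term. He lets $B$ consist of $\bot$ and the marked terms. This is a chain, hence join-closed.

Thus $A\cap B\neq\{\bot\}$ exactly when, for some $t$, the $t$th term is marked and $\alpha\cap\beta\cap U_t\neq\emptyset$. The first $t-1$ terms do not depend on the labels in $J_t$. So the $t$th term is marked with probability
\[
1-(1-2^{-b_t})^{2^{b_t-1}}\geq1-\exp(-1/2)>1/3 .
\]
\end{proof}

\subsection{Capacity and chain number}

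We now construct clocks. In this subsection $h=h(\lat{R})$.

\begin{lemma}\label{lem:general}
Every lattice satisfies $\log|\lat{R}|\leq3\capa(\lat{R})$ and
\[
\log\ch(\lat{R})\leq3\lceil\log(h+1)\rceil\capa(\lat{R}).
\]
\end{lemma}
\begin{proof}
Let $W$ be the maximum of $\prod_t|[w_{t+1},w_t]|$ over chains $\top=w_1\succ\dots\succ w_{k+1}=\bot$, where brackets denote intervals of $\lat{R}$. Allowing repeated terms does not change the maximum, and $W\geq|\lat{R}|$.

Put $s=\lceil\log(h+1)\rceil$. Write a chain of $\lat{R}\setminus\{\bot\}$ in decreasing order from position $1$. Put $\top$ in position $0$, and fill the remaining positions up to $2^s$ with $\bot$. Reveal this sequence by repeated bisection of the positions. Each of the $s$ stages reveals one term in each interval between consecutive known terms, so it has at most $W$ outcomes. Hence $\ch(\lat{R})\leq W^s$.

Take a chain attaining $W$, and let $h_t$ be the height of $[w_{t+1},w_t]$, so that $\sum_th_t\leq h$. This interval, with $w_{t+1}$ removed, is a union of $h_t$ antichains. Let $J_t$ be the largest. The interval has at most $1+h_t|J_t|\leq2^{h_t}|J_t|$ elements. Every member of $\prod_tJ_t$ is decreasing, so we have a clocked family with at least $W/2^h$ threads. By \eqref{eq:height}, $\log W\leq2\capa(\lat{R})+h\leq3\capa(\lat{R})$.
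\end{proof}

The logarithmic loss disappears when part of the lattice can serve as a clock for the rest.

\begin{lemma}\label{lem:power}
If $\lat{R}=\lat{Q}^d$ with $d\geq2$, then $\log\ch(\lat{R})\leq11\capa(\lat{R})$.
\end{lemma}
\begin{proof}
Write $\lat{R}=\lat{P}\times\lat{P}\times\lat{P}'$, where $\lat{P}=\lat{Q}^{\lfloor d/2\rfloor}$ and $\lat{P}'$ is $\lat{Q}$ or a point. Then $h(\lat{P})\leq h/2$. For $y\in\lat{P}$ let $\rho(y)$ be the height of $[\bot,y]$, a strictly increasing function.

At least $\ch(\lat{P})/2^{h/2}$ chains of $\lat{P}\setminus\{\bot\}$ have the same $\rho$-values $r_1>\dots>r_k$. Choose $p_1\succ\dots\succ p_{k+1}$ in $\lat{P}$, and put
\[
w_t=(p_t,\top,\top),\qquad J_t=\{(p_t,y,\bot):\rho(y)=r_t\}.
\]
Each of those chains gives a different thread. So $\log\ch(\lat{P})\leq2\capa(\lat{R})+h/2$.

A chain of $\lat{R}\setminus\{\bot\}$ is determined by its three projections, together with a record of which coordinates drop at each step of its descent to $\bot$. There are at most $h$ steps, so at most $8^h$ records. Since $\ch(\lat{P}')\leq\ch(\lat{P})$,
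\[
\log\ch(\lat{R})\leq3\log\ch(\lat{P})+3h\leq6\capa(\lat{R})+\tfrac92h.
\]
Now use \eqref{eq:height}.
\end{proof}

A distributive lattice need not factor, so its clock has to be found among the same elements that carry the data.

\begin{lemma}\label{lem:distributive}
If $\lat{R}$ is distributive, then $\log\ch(\lat{R})\leq11\capa(\lat{R})$.
\end{lemma}
\begin{proof}
By Birkhoff's theorem \cite{DP}, $\lat{R}$ is the lattice of down-sets of a poset $P$ with $h$ elements. Its maximal chains correspond to the linear extensions of $P$. If there are $\ext(P)$ of these, then $\ch(\lat{R})\leq2^h\ext(P)$.

\emph{Step 1: intervals.} The chain polytope of $P$ consists of the vectors $\xi\in\mathbb{R}_{\geq0}^P$ whose sum along every chain of $P$ is at most $1$. Its volume is $\ext(P)/h!$ \cite{Stanley}. Let $a$ maximize $\prod_va_v$ on the polytope. All $a_v$ are positive, and first-order optimality gives $\sum_v\xi_v/a_v\leq h$ for every $\xi$ in the polytope. So the polytope lies in a simplex of volume $\prod_v(ha_v)/h!$.

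The integers $q_v=\lceil ha_v\rceil$ therefore satisfy $\prod_vq_v\geq\ext(P)$, and their sum along any chain is at most $2h$. Let $r_v$ be the largest such sum over chains with greatest element $v$, and put
\[
I_v=\{r_v-q_v+1,\dots,r_v\}\subseteq[2h].
\]
If $u<v$ in $P$, then all of $I_u$ precedes all of $I_v$. Call $\theta\in\prod_vI_v$ a \emph{schedule}. For every schedule and every time $s$, the set $\{v:\theta(v)\leq s\}$ is a down-set.

\emph{Step 2: removing idle times.} Some set $O\subseteq[2h]$ is the image of at least $\ext(P)/4^h$ schedules. Replace each $I_v$ by $I_v\cap O$, and renumber $O$ in order as $[p]$. Now $\prod_v|I_v|\geq\ext(P)/4^h$. Because some schedule maps onto $[p]$, there are distinct $v_1,\dots,v_p\in P$ with $s\in I_{v_s}$ for each $s$.

\emph{Step 3: the clock.} The sets $\{v_s:s\text{ odd}\}$ and $\{v_s:s\text{ even}\}$ are disjoint. So one of them, say $K$, satisfies
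\[
\prod_{v\notin K}|I_v|\geq\Bigl(\prod_v|I_v|\Bigr)^{1/2}\geq\ext(P)^{1/2}/2^h.
\]
List the times in $[p]$ of the chosen parity as $s_1>\dots>s_k$. For $t\in[k+1]$, let $w_t$ be the largest down-set that omits $v_{s_1},\dots,v_{s_{t-1}}$.

Consider the schedules with $\theta(v_{s_t})=s_t$ for all $t\in[k]$, and put $y_t=\{v:\theta(v)\leq s_t\}$. This down-set contains $v_{s_t}$ and omits $v_{s_1},\dots,v_{s_{t-1}}$. Hence $y_t\subseteq w_t$ and $y_t\not\subseteq w_{t+1}$. Both $(y_t)$ and $(w_t)$ are strictly decreasing.

\emph{Step 4: counting threads.} The times $s_t$ are every second element of $[p]$. So the sequence $(y_t)$ determines each $\theta(v)$ up to two choices, and at least $\ext(P)^{1/2}/4^h$ different sequences occur. The cardinalities $|y_t|$ form a subset of $[h]$. Thus at least $\ext(P)^{1/2}/8^h$ of the sequences have the same cardinalities.

Take these sequences as threads, and let $J_t$ be the set of their $t$th terms. Sets of equal size form an antichain, so this is a clocked family. Therefore $\log\ext(P)\leq4\capa(\lat{R})+6h$, and
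\[
\log\ch(\lat{R})\leq4\capa(\lat{R})+7h\leq11\capa(\lat{R}).
\]
\end{proof}

\subsection{The randomized bound}

\begin{theorem}\label{thm:random}
There is an absolute constant $\gamma>0$ such that the following hold on every network.
\begin{enumerate}
\item If each $\lat{R}_e$ is distributive or has the form $\lat{Q}^d$ with $d\geq2$, then $\Drand\geq\gamma\Lambda$.
\item For arbitrary edge lattices of height at most $h$, we have $\Drand\geq\gamma\Lambda/\lceil\log(h+1)\rceil$.
\item For arbitrary edge lattices, $\Drand\geq\gamma\sum_e\log|\lat{R}_e|$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:general}--\ref{lem:distributive}, it suffices to prove $\Drand=\Omega(\sum_e\capa(\lat{R}_e))$. Let $m_e$ be the integer given by Lemma~\ref{lem:embed} for $\lat{R}_e$. A random bipartition of $V$ cuts each edge with probability $1/2$. So for some bipartition, the sum $m$ of the $m_e$ over cut edges is at least $\frac12\sum_em_e$.

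Two players hold subsets of $[m]$, which they divide into blocks of size $m_e$, one for each cut edge. Each player takes charge of the agents on one side. On each cut edge they use Lemma~\ref{lem:embed} to produce the sets at its two ends. On all other edges both sets are $\{\bot\}$. By \eqref{eq:product}, the resulting product instance has $\x^*=\bot$ if the players' sets are disjoint. Otherwise $\x^*\neq\bot$ with probability above $1/3$.

The players can simulate a protocol of cost $\Drand$, and then spend two bits announcing whether any agent output something other than $\bot$. A majority vote over a constant number of runs decides whether $\x^*=\bot$ with error at most $1/100$. They do this for four independently drawn instances, and report an intersection if any vote says $\x^*\neq\bot$. The error is at most $(2/3)^4+4/100<1/3$. Hence $\kappa m=O(\Drand+2)$.

Finally, $\Drand\geq1$. Without communication the output of an agent does not depend on its neighbors' data, whereas $x_i^*$ does. This absorbs the additive constant.
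\end{proof}

We do not know whether the logarithm in the second statement can be removed for all lattices.

\section{Examples}
\label{sec:examples}

\subsection{Knowledge consensus}

Let every edge carry the powerset of a set $S$ of $h$ states. Then $h!\leq\ch(2^S)\leq2^hh!$, so
\[
D=(1+o(1))\,|E|\,h\log h
\]
as $h\to\infty$ with $\log\Delta=o(\log h)$. In this range coded gossip has the optimal leading constant, and $\Drand$ has the same order. By comparison, transmitting the whole subset at every change can cost order $h^2$ bits per edge.

For two agents, the hard instances can be put in relational form. Give agent $i$ a private state set $S_i$ and a relation $\mathcal{K}_i\subseteq S_i\times S$. Let its map $2^{S_i}\to2^S$ be the direct image $\mathcal{K}_i^\exists$, as in \cite{RG}. Any join-closed $A\subseteq2^S$ is the image of such a map: take $S_i=A\setminus\{\emptyset\}$ and let $\mathcal{K}_i$ be membership.

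The semantic sheaves of \cite{RG} are more special, since they have $S_i=S$ and use one relation on all edges at a node. Coded gossip applies to them, but our lower bounds are not claimed for that subclass.

\subsection{Event times and partitions}

Let every edge carry $\{0,1,\dots,T\}^d$ with $T,d\geq1$, the lattice of $d$ bounded event times. Its height is $dT$, and its number of maximal chains lies between $(d!)^T$ and $d^{dT}$. On networks of bounded degree, both theorems apply and give
\[
D,\ \Drand=\Theta\bigl(|E|\,dT\log 2d\bigr).
\]
An element can be named in about $d\log(T+1)$ bits. Nevertheless, for general join-preserving maps, no protocol has cost polynomial in $d$ and $\log T$.

The lattice of partitions of $[p]$ behaves differently. It has at least $\lfloor p/2\rfloor!$ elements, given by matchings between two halves of $[p]$. It has at most $p^{2p}$ maximal chains, since each step merges two blocks. So $\log\ch$ and the logarithm of its size are both $\Theta(p\log p)$. Theorem~\ref{thm:main} and the third part of Theorem~\ref{thm:random} give $D,\Drand=\Theta(|E|\,p\log p)$ on networks of bounded degree.

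\subsection{The role of the degree}

The term $H\log\Delta$ in Theorem~\ref{thm:main} cannot be dropped. Let $G$ be the complete bipartite graph $K_{2,d}$ with $d\geq2$, and put the lattice $\{0,1\}$ on every edge. Then $\Lambda=H=2d$ and $\Delta=d$.

Let each of the $d$ middle agents have the lattice $\{0,1\}$, identity maps, and initial value $1$. Let the two hubs hold join-closed subsets of $\{0,1\}^d$, with coordinate projections as maps and greatest elements as initial values. The middle agents merely relay, so $\x^*=\bot$ exactly when the two subsets meet only in $\bot$. The proof of Theorem~\ref{thm:main}, applied to the pairs $(A_C,B_C)$ in $\{0,1\}^d$, gives $D\geq\log d!$. Thus $D=\Theta(H\log\Delta)$, and coded gossip is optimal up to a constant factor here as well.

\end{document}
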